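# The Effective Dimension of Invariant Gaussian Processes on Finite Spaces of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging an isotropic Gaussian process on $n$-node graphs over all relabelings of the nodes gives a prior on isomorphism classes. We determine the statistical effect of this projection, uniformly over kernels, length scales and inputs. At every graph, all projected priors lie within variance $n^{-v}$ of one linear space, whose optimal dimension is $\exp\Theta(v^2+v\log\log n)$. This yields the worst-case gain from invariance at every scale $T$: it is $n^{(1+o(1))v}$, where $n^v2^{v^2/2}=T$. In particular, invariant targets of polynomial norm can be learned and optimized with polylogarithmically many evaluations. A polynomial-size Monte Carlo kernel has the same guarantees, so the hardness of exact kernel evaluation does not obstruct them. Projection also has a cost. On uniformly random graphs, projected heat and Matérn priors allow asymptotically nothing beyond the edge count to be learned from fewer than $\exp((1-o(1))n\log^2 n)$ evaluations, and this threshold is sharp.

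## 1 Introduction

Gaussian processes are a standard model for functions that are expensive to evaluate, and their usefulness depends on how few evaluations they need. When the inputs are graphs, the unknown function usually does not depend on how the nodes are numbered.

Borovitskiy et al. (2023) build this symmetry into the prior. They start with an isotropic process on labeled graphs, such as a heat or Matérn process, and *project* it by averaging over relabelings. In their experiment the projected priors clearly beat the unprojected ones, although exact evaluation of the projected kernels is at least as hard as graph isomorphism. They leave open the rates of regression and Bayesian optimization, the comparison of heat and Matérn kernels, and the design of efficient approximations.

A familiar rule says that invariance under a finite group multiplies the effective sample size by the order of the group, here $n!$. That rule is proved on a fixed manifold, as the number of samples tends to infinity. On a finite space the limit is reached only after every input has been seen, so the rule says nothing about feasible sample sizes.

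We find the law that replaces it. Its source is a structure theorem: projection confines all isotropic priors, at all length scales, to nearly the same small space of functions.

### 1.1 Gaussian Processes

For a kernel $k$, we write $\|\cdot\|_k$ for the norm of its reproducing kernel Hilbert space. Given the prior $\mathrm{GP}(0,k)$ and $t$ observations with unit noise variance, we denote the posterior mean and covariance by $\hat m_t$ and $\hat k_t$. The *maximal information gain* (Srinivas et al., 2010) is
$$\gamma_T(k)=\max_{x_1,\dots,x_T}\tfrac12\log\det(\mathbf I+\mathbf K),\qquad \mathbf K_{ij}=k(x_i,x_j).$$
It controls both prediction error and optimization regret. Logarithms are natural unless a base is shown.

### 1.2 Spaces of Graphs and Projected Kernels

Let $\mathcal V$ be the set of undirected loopless graphs on $\{1,\dots,n\}$, and let $d=\binom n2$. We identify a graph $x$ with its edge set. Thus $|x|$ is its number of edges, and the size of the symmetric difference $x\oplus y$ is the Hamming distance.

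Let $w_F(x)=(-1)^{|F\cap x|}$. By Borovitskiy et al. (2023), the isotropic kernels of unit variance are the convex combinations of
$$K_j(x,y)=\binom dj^{-1}\sum_{|F|=j}w_F(x)w_F(y),\qquad 0\le j\le d.$$
Below, *isotropic* includes this normalization. The class contains every normalized kernel that depends only on Hamming distance. We write
$$h_\theta(x,y)=\theta^{|x\oplus y|},\qquad -1\le\theta\le1 .$$
The heat kernel with length scale $\kappa$ has $\theta=\tanh(\kappa^2/2)$. Matérn kernels are mixtures of heat kernels. Both families tend to the white noise kernel $h_0$ as $\kappa\to0$.

With $\sigma$ uniform in the symmetric group $\mathrm S_n$, the projected process and its kernel are
$$\bar f(x)=\mathbb E_\sigma f(\sigma x),\qquad \bar k(x,y)=\mathbb E_\sigma k(\sigma x,y).$$
A function is *invariant* if it is constant on isomorphism classes.

### 1.3 Previous Work and Contribution

Permutation-averaged Gaussian kernels on graphs also appear in Klus et al. (2021), and Eremeev et al. (2026) develop the related construction on matchings. Hardness results for complete graph kernels go back to Gärtner et al. (2003).

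Elesedy (2021) shows that averaging strictly helps kernel regression. The asymptotic gain by the order of the group is due to Bietti et al. (2021) on spheres and to Tahmasebi and Jegelka (2023) on manifolds. Brown et al. (2024) and Dorn et al. (2026) study its counterpart in optimization. In high dimension, Mei et al. (2021) obtain polynomial gains for uniform inputs and groups such as cyclic shifts. Kassraie et al. (2022) bound the information gain of a graph neural tangent kernel, which has additive structure. To our knowledge, no earlier result determines the gain for projected kernels on graphs.

*Our contributions* are (1) the optimal dimension of a space approximating all projected isotropic priors; (2) a sharp threshold for learning under projected heat and Matérn priors; (3) the worst-case gain from invariance, with matching bounds; and (4) polylogarithmic guarantees for regression and optimization that survive Monte Carlo approximation.

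Our treatment of approximate automorphisms uses the restriction argument behind spread families (Alweiss et al., 2021; Kupavskii and Zakharov, 2024). Its conclusion resembles the support theorem of Anderson and Dawar (2017). Graphs on few nodes are also extremal in Bourgain and Kalai (1997). The enumeration in Appendix B is related to Wright (1971) and to the second-moment calculation of Wu et al. (2023).

## 2 Projected Priors on Spaces of Graphs

### 2.1 The Dimension of Projected Priors

**Definition.** Let $E$ be a linear space of functions on $\mathcal V$. A kernel $k$ is *$\delta$-close to $E$* if there are maps $\phi,\tilde\phi$ from $\mathcal V$ to a Euclidean space such that $k(x,y)=\langle\phi(x),\phi(y)\rangle$, every coordinate of $\tilde\phi$ belongs to $E$, and
$$\|\phi(x)-\tilde\phi(x)\|^2\le\delta\quad\text{for all }x.$$

Pairing both maps with one standard Gaussian vector couples $\mathrm{GP}(0,k)$ with a process whose paths lie in $E$. The difference has variance at most $\delta$ at every graph.

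Let $D(n,v)$ be the least dimension of a single space $E$ such that $\bar k$ is $n^{-v}$-close to $E$ for *every* isotropic $k$.

**Theorem 1.** *For large $n$, uniformly in $2\le v\le n$,*
$$\log D(n,v)=\Theta(v^2+v\log\log n).$$
*Moreover, for every $\varepsilon>0$ there is a constant $C$ such that, for large $n$ and $1\le v\le n$,*
$$\frac{v^2}2-Cv\log(2v)\;\le\;\log_2D(n,v)\;\le\;(1+\varepsilon)\frac{v^2}2+Cv\log(v\log n).$$

*Proof.* If the projected heat prior has variance above $2n^{-v}$ at $x$, then $x$ has many approximate automorphisms. This forces $x$ to be near a graph with a short description. We expand the process around that graph and show that few terms survive projection. A domination argument then handles all isotropic kernels together. The full proof is in Appendix A. ∎

Thus any inverse polynomial accuracy needs only $(\log n)^{O(1)}$ features, although there are at least $2^d/n!$ isomorphism classes.

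### 2.2 Rescaled Priors

Theorem 1 measures error against the variance before projection. After projection the variance can be exponentially small, and one may want to rescale it. We treat two such cases. The first is bounded degree, as in molecular graphs.

**Proposition 2.** *Fix $\theta\in(0,1)$, $\Delta\ge1$ and $v\ge1$. On graphs of maximum degree at most $\Delta$, the correlation kernel*
$$\bar h_\theta(x,y)\big/\sqrt{\bar h_\theta(x,x)\bar h_\theta(y,y)}$$
*is $O(n^{-v})$-close to a space of dimension $O(\log n)$.*

*Proof.* See Appendix B.1. ∎

The second case allows all hyperparameters and uses the uniform distribution on $\mathcal V$, with norm $\|\cdot\|_2$. Let $V_0$ be the expected squared distance from $\bar f$ to the constants. Let $V_1$ be its expected squared distance to the affine functions of the edge count $|x|$.

**Theorem 3.** *Fix $\varepsilon>0$. Let $f$ be a heat or Matérn process whose parameters may depend arbitrarily on $n$. Every estimator $\hat f$ using at most $\exp((1-\varepsilon)n\log^2n)$ adaptive, noiseless evaluations of $\bar f$ satisfies*
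$$\mathbb E\|\hat f-\bar f\|_2^2\ge V_1-o(V_0).$$
*Conversely, there are heat processes with $V_1=(1-o(1))V_0$ for which $\exp((1+\varepsilon)n\log^2n)$ evaluations give error $o(V_0)$.*

*Proof.* After projection, Walsh levels between $2$ and $(1-\varepsilon)n\log n$ carry a vanishing share of $V_0$, whatever the length scale. See Appendix B.2. ∎

## 3 Learning with Projected Priors

### 3.1 The Gain from Invariance

We use two measures of difficulty. The first is $\gamma^*(T)=\sup_k\gamma_T(\bar k)$, with $k$ isotropic.

The second, $N^*(T)$, does not refer to any algorithm. It is the least $N\ge1$ such that every isotropic $k$ admits a learner with the following guarantee. Given $N$ independent samples from any distribution on $\mathcal V\times[-1,1]$, its expected squared loss exceeds that of the best invariant $f$ with $\|f\|_k^2\le T$ by at most $1/4$.

**Theorem 4.** *Let $n^2\le T\le2^d$, and define $v>0$ by $n^v2^{v^2/2}=T$. As $n\to\infty$, both $\gamma^*(T)$ and $N^*(T)$ equal*
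$$T\big/n^{(1+o(1))v}.$$
*If $v/\log\log n\to\infty$, both also equal $2^{(1+o(1))v^2/2}$. Without projection and invariance, both quantities are $\Theta(T)$.*

*Proof.* See Appendix C. ∎

Invariance therefore reduces $T$ to $T^{o(1)}$ exactly when $\log T=o(\log^2n)$. At $T=n^{4\log_2n}$ it gives a square root. The gain reaches $(n!)^{1-o(1)}$ only when $T=|\mathcal V|^{1-o(1)}$.

**Remark.** Choosing one labeling for each class does not have this effect. For large $n$, a greedy packing gives $2^{d/6}$ classes at mutual distance at least $d/4$ under all labelings. On any $T\le\min(2^{d/6},\theta^{-d/4}/2)$ of them, the heat Gram matrix dominates $\mathbf I/2$. The information gain is then linear in $T$, however the graphs are aligned.

### 3.2 Regression, Optimization and Kernel Computation

Borovitskiy et al. (2023) propose the approximation
$$k_s(x,y)=s^{-2}\sum_{i,j=1}^sk(\sigma_ix,\sigma_jy),$$
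with independent uniform permutations $\sigma_i$. In the polynomial range it retains the guarantees of exact projection.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix $a\ge1$, let $n$ be large, and put $\Gamma=(\log n)^{Ca}$. Let $1\le B,T\le n^a$, let $k$ be isotropic, and let $f$ be invariant with $\|f\|_k\le B$.*

*Use the prior covariance $B^2k'$, where either $k'=\bar k$, or $k'=k_s$ with $s\ge9n^{3a+2}$. In the second case, exclude an event of probability at most $e^{-n^2}$. Then $\gamma_T(B^2k')\le\Gamma$, and:*

1. *For any graphs $x_t$ and labels $y_t\in[-1,1]$, the predictions $\hat y_t$ obtained by clipping $\hat m_{t-1}(x_t)$ to $[-1,1]$ satisfy*
$$\sum_{t\le T}(y_t-\hat y_t)^2\le\sum_{t\le T}(y_t-f(x_t))^2+1+8\Gamma .$$
2. *If $|f|\le1$ and the noise is conditionally $1$-sub-Gaussian, the upper confidence bound algorithm has cumulative regret $O((\Gamma+\log(1/\delta))\sqrt T)$ with probability at least $1-\delta$.*

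*Proof.* See Appendix C. ∎

Given the $d+1$ values of $k$, the predictions in part 1 take polynomially many arithmetic operations when $k'=k_s$ and $s=\lceil 9n^{3a+2}\rceil$. Part 2 counts evaluations of $f$. We do not claim that its acquisition function can be maximized efficiently.

## 4 Discussion and Conclusion

In the worst case over kernels, projection turns polynomial sample complexity into polylogarithmic sample complexity. The polylogarithmic bound needs no assumption on the length scale or the inputs, and no exact kernel evaluation.

The same fact limits what these priors express. At polynomial scale they have few effective features, and for typical graphs neither the heat nor the Matérn family spreads its variance over intermediate levels. To give level $j$ a prescribed share, one should divide that share by the number of unlabeled graphs with $j$ edges when choosing its spectral coefficient.

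Our bounds are asymptotic, and their constants are too large to say anything quantitative about small molecules. We have treated undirected loopless graphs and the full relabeling group. Other graph spaces and subgroups remain to be studied.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.
- A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.
- V. Borovitskiy, M. R. Karimi, V. R. Somnath, A. Krause. Isotropic Gaussian processes on finite spaces of graphs. *AISTATS*, 2023.
- J. Bourgain, G. Kalai. Influences of variables and threshold intervals under group symmetries. *GAFA*, 1997.
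- T. Brown, A. Cioba, I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. *NeurIPS*, 2024.
- Y. Dorn, C. Chen, N. Xie. Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524, 2026.
- B. Elesedy. Provably strict generalisation benefit for invariance in kernel methods. *NeurIPS*, 2021.
- D. Eremeev, S. Said, V. Borovitskiy. Heat and Matérn kernels on matchings. arXiv:2604.14331, 2026.
- T. Gärtner, P. Flach, S. Wrobel. On graph kernels: hardness results and efficient alternatives. *COLT*, 2003.
- P. Kassraie, A. Krause, I. Bogunovic. Graph neural network bandits. *NeurIPS*, 2022.
- S. Klus, P. Gelß, F. Nüske, F. Noé. Symmetric and antisymmetric kernels for machine learning problems in quantum physics and chemistry. arXiv:2103.17233, 2021.
- A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.
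- S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
- C. Micchelli, G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
- B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. Preprint, 2025.
- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- E. M. Wright. Graphs on unlabelled nodes with a given number of edges. *Acta Mathematica*, 1971.
- Y. Wu, J. Xu, S. H. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 2023.
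- F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## A The Dimension of Projected Priors

Throughout the appendices, $\ell=\log n$ and $L=v\ell$, so that $e^{-L}=n^{-v}$. We take $n$ large in terms of all fixed parameters.

We use one elementary fact repeatedly. If $k'\preceq ck$, then every feature map of $k'$ is the image of any given feature map of $k$ under a linear map of norm at most $\sqrt c$. Hence closeness does not depend on the choice of feature map, and $\delta$-closeness of $k$ implies $c\delta$-closeness of $k'$. Concatenating feature maps shows that closeness is also preserved by convex combinations.

### A.1 Expansions Around a Graph

Let $\theta\in[0,1]$ and $p=1-\theta^2$. Consider two orthonormal bases of $\mathbb R^2$:
$$\xi_0=(1,0),\quad \xi_0^\perp=(0,1),\qquad \xi_1=(\theta,\sqrt p),\quad \xi_1^\perp=(\sqrt p,-\theta).$$
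They satisfy $\xi_{1-a}=\theta\xi_a+\sqrt p\,\xi_a^\perp$. With one tensor factor for each pair $i$ of nodes, put $\psi_x=\bigotimes_i\xi_{x_i}$. Then $\langle\psi_x,\psi_y\rangle=h_\theta(x,y)$.

For graphs $c$ and $F$, let $e_{c,F}$ have factor $\xi_{c_i}^\perp$ for $i\in F$ and factor $\xi_{c_i}$ otherwise. For fixed $c$, these vectors form an orthonormal basis. With $z=x\oplus c$,
$$\psi_x=\sum_{F\subseteq z}a_Fe_{c,F},\qquad a_F=p^{|F|/2}\theta^{|z|-|F|}.\tag{1}$$
The numbers $a_F^2$ give the law of a random subgraph that keeps each edge of $z$ with probability $p$. By Chernoff's bound, for $\Lambda>p|z|$,
$$\sum_{|F|>\Lambda}a_F^2\le(ep|z|/\Lambda)^\Lambda.\tag{2}$$

The group $\mathrm S_n$ permutes the factors, with $\sigma\psi_x=\psi_{\sigma x}$ and $\sigma e_{c,F}=e_{\sigma c,\sigma F}$. The average $P$ of this action is an orthogonal projection, and $x\mapsto P\psi_x$ is a feature map of $\bar h_\theta$. The vector $Pe_{c,F}$ depends only on the isomorphism class of the pair $(c,F)$.

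For $c=\emptyset$, the normalized vectors $Pe_{\emptyset,F}$ form an orthonormal basis of the range of $P$. Write $\bar F$ for the isomorphism class of $F$, and $\mathrm{sub}(F,x)$ for the number of its members contained in $x$. The corresponding coordinate of $P\psi_x$ is
$$\mathrm{sub}(F,x)\,p^{|F|/2}\theta^{|x|-|F|}\,|\bar F|^{-1/2}.\tag{3}$$

### A.2 Approximate Automorphisms

**Lemma 6.** *Suppose $\|P\psi_x\|^2>2e^{-L}$, and let $b>1$. There are a node set $S$ with $|S|\le L/\log b$ and a random permutation $\tau$ fixing $S$ pointwise such that:*

1. *$p|x\oplus\tau x|\le4L$ always;*
2. *the joint law of the images of any $i$ nodes under $\tau$ is at most $b^i$ times their law under a uniform permutation fixing $S$ pointwise.*

*Proof.* We have $\|P\psi_x\|^2=\mathbb E_\sigma\theta^{|x\oplus\sigma x|}$ and $\theta\le e^{-p/2}$. Therefore
$$\Sigma=\{\sigma:p|x\oplus\sigma x|\le2L\}$$
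has density at least $e^{-L}$ in $\mathrm S_n$.

For an injection $\alpha$ from a node set $S$ into the nodes, let $\mu(\alpha)$ be the density of $\Sigma$ among the permutations extending $\alpha$. Choose $(S,\alpha)$ maximizing $b^{-|S|}\mu(\alpha)$. Comparison with the empty injection gives $b^{|S|}\le e^L$. By maximality, extending $\alpha$ to $i$ further nodes multiplies $\mu$ by at most $b^i$.

Let $\sigma$ be uniform among the members of $\Sigma$ extending $\alpha$, fix one such member $\sigma_0$, and put $\tau=\sigma_0^{-1}\sigma$. The triangle inequality gives the first claim, and Bayes' rule gives the second. ∎

**Lemma 7.** *Under the same hypothesis, there are a node set $S_0$ with $|S_0|\le5L$ and a graph $c_0$ with $p|x\oplus c_0|\le20L$ such that every permutation fixing $S_0$ pointwise preserves $c_0$.*

*Proof.* Apply Lemma 6 with $b=5/4$ to obtain $S_0$ and $\tau$. On each orbit of pairs under the pointwise stabilizer of $S_0$, let $c_0$ take the majority value of $x$.

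A pair in $x\oplus c_0$ is mapped by $\tau$ into $x\oplus c_0$ with probability at most $b^2/2<4/5$. Otherwise $x$ takes different values on the pair and its image. Hence $|x\oplus c_0|\le5\,\mathbb E|x\oplus\tau x|$. ∎

### A.3 The Terms That Survive Projection

**Proposition 8.** *Fix $\varepsilon\in(0,1)$. There is $C$ such that, for large $n$ and all $v\ge1$, some set $\mathcal A$ of pairs of graphs satisfies*
$$|\mathcal A|\le2^{(1+\varepsilon)^2v^2/2}L^{Cv}$$
*and has the following property. For every $x$ and $\theta\in[0,1]$ there are coefficients $b_{c,F}$ with*
$$\Big\|P\psi_x-\sum_{(c,F)\in\mathcal A}b_{c,F}Pe_{c,F}\Big\|\le3n^{-v/2},\qquad \sum|b_{c,F}|\le n^{L^9}.$$

*Proof.* If $\|P\psi_x\|^2\le2e^{-L}$, use zero coefficients. Otherwise let $S_0,c_0$ be given by Lemma 7. We choose a center $c$ and retain some terms of (1), all with $|F|\le L^9$. There are at most $n^{2L^9}$ such terms, so Cauchy–Schwarz gives the coefficient bound. It remains to bound the error and to count the retained pairs up to isomorphism, over all $x$ and $\theta$.

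**Range 1: $v\ge n/(1+\varepsilon)$.** Take $c=x$, so that $\psi_x=e_{x,\emptyset}$. There are at most $2^{n^2/2}$ pairs.

**Range 2: $\ell^8<v<n/(1+\varepsilon)$.** We compress $c_0$. Apply Lemma 6 with $b=n/\ell^{12}$. It gives a set $S_1$ with $|S_1|\le(1+\varepsilon/2)v$, so $n-|S_1|\ge\varepsilon n/4$. The accompanying permutation satisfies
$$p|c_0\oplus\tau c_0|\le44L,\qquad \mathbb P(\tau(u)=u')\le\frac4{\varepsilon\ell^{12}}\quad(u\notin S_1).$$

Take $r=\lceil\ell^4\rceil$ independent copies $\tau_1,\dots,\tau_r$. Independently, let $Q_0$ contain each node of $S_0$ with probability $q=\ell^{-3}$. Call $u\in S_0\setminus S_1$ *uncovered* if all its images $\tau_j(u)$ lie in $S_0\setminus Q_0$. Separating the event that two images coincide, we see that this has probability at most
$$4r^2/(\varepsilon\ell^{12})+(1-q)^r\le2q.$$
Let $Q$ consist of $Q_0$ and the uncovered nodes. Fix an outcome with $|Q|\le3q|S_0|$.

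Call a pair *recorded* if it is not contained in $S_0$, meets $Q$, or is contained in $S_1$. Every other pair is mapped to a recorded pair by some $\tau_j$. Define $c$ to equal $c_0$ on recorded pairs. On every other pair, copy the value of $c_0$ at its first recorded image. Then
$$p|x\oplus c|\le20L+44rL=O(v\ell^5).$$

Relabel so that $S_0$ is an initial segment. The graph $c$ is determined by the following data.

- The size of $S_0$, the sets $Q$ and $S_1\cap S_0$, and the restrictions of the $\tau_j$ to $S_0$. These take $O(v\ell^6)$ bits.
- The values of $c_0$ on pairs not contained in $S_0$. By symmetry these take $|S_0|+1$ bits.
- Its values on the other recorded pairs. These take at most $|Q||S_0|+\binom{|S_1|}2$ bits, and $|Q||S_0|=O(v^2/\ell)$.

Retain all $F$ with $|F|\le v\ell^6$. By (2), the squared error is at most $e^{-L}$. Specifying $F$ takes $O(v\ell^7)$ bits. Since $v>\ell^8$, the total is at most $(1+\varepsilon/2)^2v^2/2+O(v^2/\ell)$ bits, as required.

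**Range 3: $v\le\ell^8$.** Here every fixed power of $L$ is $n^{o(1)}$.

*The center.* A *hub graph* with hub set $S$ is either the graph of all pairs meeting $S$ or its complement. The graph $c_0$ agrees with a hub graph $c$, with $S\subseteq S_0$, except on pairs inside $S_0$. Thus $p|x\oplus c|\le20L+13L^2\le L^3$.

If $pn>L^6$, keep this center and put $\Lambda=L^4$. Otherwise replace $S$ by $\emptyset$, which changes at most $5Ln$ pairs, and put $\Lambda=L^9$. In both cases $z=x\oplus c$ satisfies $p|z|\le\Lambda/L$. By (2), the terms with $|F|>\Lambda$ have total squared norm at most $e^{-L}$.

*The retained terms.* Put $\eta=\varepsilon/12$ and $t=\lceil4v/\eta\rceil$. Let $V(F)$ be the set of non-isolated nodes of $F$. Call $F$ with $|F|\le\Lambda$ *good* if one of the following holds, and *bad* otherwise.

- (a) $|S\cup V(F)|\le(1+\varepsilon)v$.
- (b) Some set $R\supseteq S$ of at most $4v+2t$ nodes spans at most $3t$ edges of $F$, and all nodes outside $R$ have degree at most one in $F$.

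Up to isomorphism, (a) allows $2^{(1+\varepsilon)^2v^2/2+O(v)}$ pairs $(c,F)$. A pair satisfying (b) is determined by the choice of complementation, the sets $S\subseteq R$, the edges inside $R$, the number of edges leaving each node of $R$, and the number of edges disjoint from $R$. This gives $L^{O_\varepsilon(v)}$ pairs.

*The error.* Let $\chi=\sum_{F\text{ bad}}a_Fe_{c,F}$. It suffices to prove
$$\|P\chi\|^2=\mathbb E_\sigma\langle\chi,\sigma\chi\rangle\le3n^{-v}.$$

Suppose first that $\sigma S\ne S$. Then $S\neq\emptyset$, so $pn>L^6$ and $\Lambda=L^4$. Also $|c\oplus\sigma c|\ge n-1-|S|$. Every inner product $\langle e_{c,F},e_{\sigma c,F'}\rangle$ with $|F|,|F'|\le\Lambda$ therefore contains at least $n/2$ factors equal to $\theta$. Hence
$$|\langle\chi,\sigma\chi\rangle|\le n^{2\Lambda}e^{-pn/4}\le n^{-v}.$$

If $\sigma S=S$, then $\sigma c=c$, and orthonormality gives
$$\langle\chi,\sigma\chi\rangle\le\sum_{F\text{ bad}}a_F^2\,\mathbf 1[\sigma F\subseteq z].$$
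Let $F$ have law $a_F^2$, independently of $\sigma$. It remains to show
$$\mathbb P(F\text{ bad},\ \sigma S=S,\ \sigma F\subseteq z)\le2n^{-v}.\tag{4}$$
Write $m=|z|$.

*Case $m\le n^{4\eta}$.* On the event in (4), $\sigma$ maps $S\cup V(F)$ into $S\cup V(z)$. The first set has more than $(1+\varepsilon)v$ nodes, and the second has at most $3n^{\varepsilon/3}$. The probability is at most $(3n^{\varepsilon/3-1})^{(1+\varepsilon)v}\le n^{-v}$.

*Case $m>n^{4\eta}$.* If $|S|>2v$, then $\mathbb P(\sigma S=S)\le(|S|/n)^{|S|}\le n^{-v}$. Assume therefore that $|S|\le2v$. Let $Z$ consist of $S$ and the nodes of degree at least $mn^{-\eta}$ in $z$. Then $|Z|\le3n^\eta$.

Condition on a value $|F|\le\Lambda$ and reveal the edges of $F$ in random order. Call an edge *exceptional* if it lies inside $Z$ or shares a node outside $Z$ with an earlier edge. Given the past, this has probability at most
$$\frac{|Z|^2+2\Lambda mn^{-\eta}}{m-\Lambda}\le n^{-\eta/2}.$$
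The probability of at least $t$ exceptional edges is thus at most $(\Lambda n^{-\eta/2})^t\le n^{-v}$.

Every non-exceptional edge has an endpoint outside $Z$, and no two such edges share a node outside $Z$. Let $Z_F$ be the set of nodes of $Z\setminus S$ lying on a non-exceptional edge. Then $F$ contains a matching of size $|Z_F|$. If $Z_F\ne\emptyset$, the definition of $Z$ forces $m\le n^{1+\eta}$. Revealing the images of the matching edges one at a time gives
$$\mathbb P_\sigma(\sigma F\subseteq z)\le\Big(\frac{2m}{(n-2\Lambda)^2}\Big)^{|Z_F|}\le n^{-|Z_F|/2}.$$
Outcomes with $|Z_F|>2v$ therefore contribute at most $n^{-v}$ to (4).

In every remaining outcome, let $R$ consist of $S$, $Z_F$ and the endpoints of the exceptional edges. Then $|R|\le4v+2t$, and nodes outside $R$ have degree at most one. Inside $R$ there are at most $t$ exceptional edges and at most $|R\setminus Z|\le2t$ others. So (b) holds and $F$ is good. This proves (4). ∎

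### A.4 One Space for All Kernels

We now prove the upper bound in Theorem 1. Let $\mathcal P$ be the space of functions on $\{0,\dots,d\}$ that are arbitrary at $0$ and polynomial of degree at most $L^{11}$ on each interval $[2^i,2^{i+1})$. Then $\dim\mathcal P\le L^{13}$.

For $\theta\in(0,1]$, the function $s\mapsto\theta^s$ is bounded by one on the right half-plane. Taylor expansion at the midpoint of each interval, with Cauchy's estimates, approximates it by a member of $\mathcal P$ within $2\cdot3^{-L^{11}}$. For $\theta=0$ the function belongs to $\mathcal P$.

Let $E_0$ be spanned by the functions
$$x\mapsto\mathbb E_\sigma\big[\mathbf 1[F\subseteq\sigma x\oplus c]\;g(|\sigma x\oplus c|-|F|)\big],\qquad(c,F)\in\mathcal A,\quad g\in\mathcal P.$$
This space does not depend on $\theta$.

Fix $\theta$, and let $W$ be the matrix with columns $Pe_{c,F}$, $(c,F)\in\mathcal A$. Let $\Pi$ project onto its left singular vectors with singular value at least $\zeta=n^{-L^9-v}$. Each column of $(\mathbf I-\Pi)W$ has norm at most $\zeta$, so Proposition 8 gives
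$$\|P\psi_x-\Pi P\psi_x\|\le4n^{-v/2}.$$
Moreover, $\Pi=MW^\top$ for a matrix $M$ of norm at most $1/\zeta$.

By (1), every coordinate of $x\mapsto W^\top P\psi_x$ is uniformly within $2\cdot3^{-L^{11}}$ of a member of $E_0$. Substituting these members changes $MW^\top P\psi_x$ by at most $2\cdot3^{-L^{11}}\sqrt{|\mathcal A|}/\zeta\le n^{-v/2}$. Thus $\bar h_\theta$ is $25n^{-v}$-close to $E_0$.

Since $h_{-\theta}(x,y)=(-1)^{|x|+|y|}h_\theta(x,y)$, the space $E=E_0+(-1)^{|x|}E_0$ works for all $\theta\in[-1,1]$. Finally,
$$h_{1-2q}=\sum_j\binom djq^j(1-q)^{d-j}K_j.$$
At $q=j/d$ the $j$th weight is the largest, so $K_j\preceq(d+1)h_{1-2j/d}$. Projection preserves this order. Every projected isotropic kernel is therefore $25(d+1)n^{-v}$-close to $E$.

We have $25(d+1)\le n^3$ and $\dim E\le2L^{13}|\mathcal A|$. Replacing $v$ by $v+3$ and decreasing $\varepsilon$ proves the upper bound.

### A.5 Lower Bounds

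If a kernel is $\delta$-close to $E$, all its feature vectors lie within $\sqrt\delta$ of a subspace of dimension at most $\dim E$.

**Graphs on few nodes.** For white noise, features of distinct classes are orthogonal, and $\bar h_0(x,x)=1/|\bar x|$. Graphs on $u$ nodes, padded with isolated nodes, give
$$M_u\ge2^{\binom u2}/u!\tag{5}$$
classes, each of size at most $n^u$. A subspace of dimension below $M_u/2$ misses more than half the squared norm of one of their features. With $u=\lfloor v\rfloor-1$, that error exceeds $n^{-v}$. Hence $D(n,v)\ge M_u/2$, which is the displayed lower bound in Theorem 1.

**Star forests.** To finish, we need $\log D(n,v)=\Omega(v\log\ell)$ for $2\le v\le\log\ell$. Put
$$h=\lfloor v\rfloor-1,\qquad J=\lfloor\ell^{1/4}\rfloor,\qquad w=\lfloor n/(2hJ)\rfloor,\qquad p=1/w.$$
For a multiset $\alpha$ of $h$ numbers from $\{1,\dots,J\}$, let $x_\alpha$ be a disjoint union of stars with $\alpha_iw$ edges. For a multiset $\beta$ of $h$ numbers from $\{2,\dots,J+1\}$, let $F_\beta$ be a disjoint union of stars with $\beta_i$ edges.

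The count $\mathrm{sub}(F_\beta,x_\alpha)$ is the permanent of $\big[\binom{\alpha_iw}{\beta_j}\big]$, divided by the product of the factorials of the multiplicities in $\beta$. By (3), the coordinates of the $P\psi_{x_\alpha}$ along the classes $F_\beta$ form a square matrix
$$D_1\,\mathrm{Sym}^h(U)\,D_2,\qquad U_{ab}=\binom{aw}bw^{-b}.$$
Here $\mathrm{Sym}^h$ is the symmetric tensor power in orthonormal bases, and $D_1,D_2$ are diagonal. The entries of $D_1$ are at least $e^{-hJ}$. Since $|\bar F_\beta|\le n^{h+|F_\beta|}$, those of $D_2$ are at least
$$(h!)^{-1/2}(w/n)^{h(J+1)/2}n^{-h/2}=n^{-h/2-o(1)}.$$

We have $U_{ab}=a^b/b!+O(n^{-1/2})$. The Vandermonde matrix $[a^b]$ is nonsingular and has integer entries at most $J^{J+1}$. Its determinant is at least one in absolute value, so the least singular value of $U$ is at least $e^{-J^3}$. Since $hJ^3=o(\ell)$, the coordinate matrix has least singular value at least $n^{-h/2-o(1)}$.

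Its order is $M=\binom{J+h-1}h=n^{o(1)}$. If $D(n,v)<M$, its least singular value would be at most $\sqrt M\,n^{-v/2}$, contradicting $v\ge h+1$. Therefore $D(n,v)\ge(J/h)^h\ge\ell^{h/5}$. This completes the proof of Theorem 1. ∎

## B Rescaled Priors

### B.1 Proof of Proposition 2

By (3), $\|P\psi_x\|^2\ge(1-p)^{|x|}$. After normalization, the squared coordinates of any collection of classes therefore sum to at most
$$\sum_F\Big(\frac p{1-p}\Big)^{|F|}\mathbb P(\sigma F\subseteq x),$$
where $F$ ranges over the subgraphs of $x$ in those classes.

A connected graph on $u$ nodes has at most $n\Delta^{u-1}$ embeddings in $x$, and $n(n-1)\cdots(n-u+1)\ge(n/e)^u$. Each summand is thus at most a product of weights $C^un^{1-u}$, one for each component of $F$ with $u\ge2$ nodes. Here $C$ depends on $\theta$ and $\Delta$. Enlarging $C$, the graph $x$ has at most $nC^u$ connected subgraphs on $u$ nod\es.

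Multiply the weight of each single-edge component by $e$, and that of each larger component by $n^{u/4}$. The resulting sum over all subgraphs is at most
$$\exp\Big(eC^4+\sum_{u\ge3}C^{2u}n^{2-3u/4}\Big)=O(1).$$
So graphs with more than $L$ single-edge components, or more than $4v$ nodes in larger components, contribute $O(n^{-v})$. Only $O_v(\log n)$ classes remain, and their normalized coordinates span the required space. ∎

### B.2 Proof of Theorem 3

We may assume $\varepsilon\le1/10$. We prove the claims with $2\varepsilon$ in place of $\varepsilon$. Let $g_j$ be the number of isomorphism classes with $j$ edges, and put
$$\delta=\varepsilon^2/4,\qquad \rho_*=2(1+\delta)\ell/n,\qquad j_*=\lceil n\ell\rceil.$$

**Lemma 9.** *We have $g_{j_*}\rho_*^{j_*}\to\infty$, and*
$$\sum_{j\ge2,\ |j-n\ell|>\varepsilon n\ell}g_j\rho_*^j=O(\rho_*^2).$$

*Proof.* Since $g_j\ge\binom dj/n!$, Stirling's formula gives
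$$\log(g_{j_*}\rho_*^{j_*})\ge(\log(1+\delta)-o(1))n\ell.$$

A graph with $j$ edges has at most $2j$ non-isolated nodes, so $g_j\le(2ej)^j$. The terms with $2\le j\le n/\ell^2$ therefore sum to $O(\rho_*^2)$.

For larger $j$, Burnside's lemma gives
$$\sum_jg_jz^j=\mathbb E_\sigma\prod_O(1+z^{|O|}),$$
where $O$ runs over the cycles of $\sigma$ on pairs. A permutation with $a$ fixed nodes fixes at most $(a^2+n)/2$ pairs, and such permutations have probability at most $1/a!$. Taking $z=t\rho_*$, separately for each $a$, gives
$$g_j\rho_*^j\le e^{O(\ell^2)}\max_{0\le a\le n}\ \inf_{0<t\le2}\ \frac{t^{-j}}{a!}\exp\big(t(1+\delta)\ell a^2/n\big).$$

For $a\le n/4$, take $t=2$. The convex function $2(1+\delta)\ell a/n-\log a+1$ is negative at $a=3$ and at $a=n/4$. So the expression inside the infimum is $O(2^{-j})$.

For $a=\alpha n>n/4$, take $t=1-\varepsilon$ when $j<(1-\varepsilon)n\ell$, and $t=1+\varepsilon$ when $j>(1+\varepsilon)n\ell$. The logarithm of the expression, divided by $n\ell$, is at most
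$$t(1+\delta)\alpha^2-\alpha-t\log t+o(1).$$
The main term is convex in $\alpha$ and negative at $\alpha=1/4$. At $\alpha=1$ it equals $t\delta-(t\log t-t+1)\le-\varepsilon^2/5$.

Each remaining term is therefore $\exp(-\Omega(n/\ell^2))$, and there are at most $d$ of them. ∎

Let $\Phi_j$ be the coefficient of $w_F(x)w_F(y)$ in the kernel when $|F|=j$. Orbit sums of Walsh functions diagonalize the projected covariance, with eigenvalue $\Phi_j$ of multiplicity $g_j$. Hence
$$V_0=\sum_{j\ge1}g_j\Phi_j,\qquad V_1=\sum_{j\ge2}g_j\Phi_j.$$
For heat kernels, $\Phi_j\propto\rho^j$ with $\rho=(1-\theta)/(1+\theta)\in(0,1)$. For Matérn kernels, $\Phi_j\propto(2\nu/\kappa^2+2j)^{-\nu}$, which the gamma integral expresses as a positive mixture of such sequences.

Let $J$ be the largest integer below $(1-\varepsilon)n\ell$. For $\rho\le\rho_*$, Lemma 9 gives
$$\sum_{j=2}^Jg_j\rho^j=O(\rho^2)=o(g_1\rho).$$
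For $\rho\ge\rho_*$, the ratio of this sum to $g_{j_*}\rho^{j_*}$ decreases in $\rho$, and it is $o(1)$ at $\rho_*$. Taking mixtures, we obtain, uniformly over heat and Matérn kernels,
$$\sum_{j=2}^Jg_j\Phi_j=o(V_0).$$

We now use the eigenvalue bound of Micchelli and Wahba (1981). After $N$ evaluations, adaptive or not, the posterior covariance is the prior covariance minus a positive semidefinite operator of rank at most $N$. The Bayes risk is its expected trace. By Weyl's inequalities, this is at least the sum of all but the $N$ largest prior eigenvalues.

Since $\Phi_j$ decreases, $N\le g_J$ forces risk at least
$$\sum_{j>J}g_j\Phi_j=V_1-o(V_0).$$
The first claim follows because $\log g_J\ge(1-\varepsilon-o(1))n\ell^2$.

For the converse, take $\rho=\rho_*$. By Lemma 9, both $V_1$ and $\mathbb E\|\bar f\|_2^2$ are $(1+o(1))V_0$, and levels above $(1+\varepsilon)n\ell$ contribute $o(V_0)$. There are $M=\exp((1+\varepsilon+o(1))n\ell^2)$ Walsh functions up to that level. Estimating their coefficients by averages over $N$ uniform inputs adds error at most $(M/N)\,\mathbb E\|\bar f\|_2^2$. Take $N=nM$. ∎

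## C Learning with Projected Priors

### C.1 Three Standard Estimates

**Information gain** (cf. Vakili et al., 2021). Suppose $k'(x,x)\le1$ and $k'$ is $\delta$-close to a space of dimension $D$. Projecting the features splits every Gram matrix into two positive semidefinite parts. One has rank at most $D$ and trace at most $T$, and the other has trace at most $T\delta$. Concavity of the log determinant gives, for $\lambda>0$,
$$2\gamma_T(\lambda k')\le D\log(1+\lambda T)+\lambda T\delta.\tag{6}$$

**Prediction** (cf. Zhdanov and Kalnishkan, 2013). Use the prior covariance $\lambda k'$ and put $s_t^2=\hat k_{t-1}(x_t,x_t)$. For labels in $[-1,1]$ and clipped predictions,
$$(y_t-\hat y_t)^2\le\frac{(y_t-\hat m_{t-1}(x_t))^2}{1+s_t^2}+4\log(1+s_t^2).$$
By Cholesky factorization, the fractions sum to $\mathbf y^\top(\mathbf I+\mathbf K)^{-1}\mathbf y$, the minimum of the ridge objective. The logarithms sum to $\log\det(\mathbf I+\mathbf K)$. Thus, for every $f$,
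$$\sum_{t\le T}(y_t-\hat y_t)^2\le\sum_{t\le T}(y_t-f(x_t))^2+\|f\|_{k'}^2/\lambda+8\gamma_T(\lambda k').\tag{7}$$

**Norms.** Let $\phi$ be a feature map of an isotropic $k$. Then
$$\bar\phi(x)=\mathbb E_\sigma\phi(\sigma x),\qquad \phi_s(x)=s^{-1}\sum_i\phi(\sigma_ix)$$
are feature maps of $\bar k$ and $k_s$. An invariant $f=\langle u,\phi\rangle$ also equals $\langle u,\bar\phi\rangle$ and $\langle u,\phi_s\rangle$. Therefore
$$\|f\|_{\bar k}\le\|f\|_k,\qquad \|f\|_{k_s}\le\|f\|_k.\tag{8}$$

### C.2 Proof of Theorem 4

*Upper bounds.* For $1\le w\le v$, both quantities are
$$O\big(D(n,w)\log T+Tn^{-w}\big).\tag{9}$$
For $\gamma^*$, this is (6).

For $N^*$, run the predictor in (7) with $k'=\bar k$ and $\lambda=n^w/40$, and output the predictor from a uniformly random round. By (6)–(8), its expected excess loss after $N$ samples is at most
$$\frac{40Tn^{-w}+4D(n,w)\log(1+\lambda N)}N+\frac1{10}.$$
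Theorem 1 gives $\log D(n,w)=O(\log T)$, so (9) follows.

Taking $w=v$ gives the upper bound $2^{(1+o(1))v^2/2}$ when $v/\log\log n\to\infty$. In general, fix a small $\varepsilon>0$ and take $w=(1-\varepsilon)v$, which is at least one because $T\ge n^2$. Since $\log(v\ell)=o(v+\ell)$ uniformly in $v$, Theorem 1 gives
$$D(n,w)\log T\le2^{(1-\varepsilon)v^2/2+O_\varepsilon(v\log(v\ell))}\le2^{v^2/2}n^{\varepsilon v}=Tn^{-w}.$$

*Lower bounds.* Take white noise and the $M_u$ classes of (5). Querying each class up to $n^u$ times gives
$$\gamma^*(T)\ge\tfrac12\log2\cdot\min(M_u,T/n^u).$$

For $N^*$, assign independent random signs to $M'=\lfloor\min(M_u,T/n^u)\rfloor$ of these classes, and put $f=0$ elsewhere. Then $\|f\|_{h_0}^2=\sum_xf(x)^2\le T$. Under the uniform distribution on these classes, a learner with at most $M'/2$ samples has average loss at least $1/2$. So $N^*(T)=\Omega(\min(M_u,T/n^u))$ as well.

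The choice $u=\lfloor v\rfloor$ gives $2^{(1-o(1))v^2/2}$ as $v\to\infty$. Next take $u=\min(n,\lceil(1+\varepsilon)v\rceil)$. For $v$ above a constant depending on $\varepsilon$, (5) gives $M_u\ge T/n^u$; when $u=n$ this uses $T\le2^d$. Both quantities are then $\Omega(Tn^{-(1+2\varepsilon)v})$. For bounded $v$ this last expression tends to zero, while both quantities are bounded below by a positive constant. Letting $\varepsilon\to0$ proves the formula.

Without invariance, $\gamma_T(k)\le T/2$, and (7) with $\lambda=1/40$ gives sample complexity $O(T)$. The white noise construction on individual labeled graphs gives matching lower bounds. ∎

### C.3 Proof of Theorem 5

That random averaging gives approximate symmetry is known in general (Tahmasebi and Weber, 2025). Here we only need a direct estimate.

For each $x$, the error $\|\phi_s(x)-\bar\phi(x)\|$ has mean at most $s^{-1/2}$ and bounded differences $2/s$. By McDiarmid's inequality, it exceeds $3n/\sqrt s$ with probability at most $e^{-2n^2}$. A union bound over $2^d$ graphs shows that all these errors are at most $n^{-3a/2}$, except with probability $e^{-n^2}$.

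Thus either choice of $k'$ is $4n^{-3a}$-close to a space of dimension $D(n,3a)=\ell^{O(a)}$. Since $B^2T\le n^{3a}$, (6) gives $\gamma_T(B^2k')\le\Gamma$. By (8), $f$ has norm at most one for the kernel $B^2k'$. Part 1 now follows from (7).

For part 2 we use the confidence bound of Abbasi-Yadkori (2012). For a target of norm at most one and conditionally $1$-sub-Gaussian noise, with probability at least $1-\delta$,
$$|f(x)-\hat m_t(x)|\le\beta\,\hat k_t(x,x)^{1/2}\quad\text{for all }x\text{ and }t\le T,$$
where $\beta=1+\sqrt{2\Gamma+2\log(1/\delta)}$ and $\Gamma$ is any upper bound on the information gain.

The algorithm maximizes $\hat m_{t-1}(x)+\beta\,\hat k_{t-1}(x,x)^{1/2}$. Its regret in round $t$ is at most $2\beta\min(1,s_t)$, and
$$\sum_t\min(1,s_t^2)\le2\sum_t\log(1+s_t^2)\le4\Gamma.$$
By Cauchy–Schwarz, the cumulative regret is at most $4\beta\sqrt{\Gamma T}$. ∎
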